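# The Price of Hidden Variance in Federated Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of the local best arms and the global best arm in a federated bandit with $M$ clients and rewards in $[0,1]$. Reddy, Karthik and Tan showed that their algorithm FedElim applies to such rewards, but left the lower bound open. We determine how far their guarantee can be improved. Let $\delta$ be the error probability and $L=\ln(1/\delta)$. Suppose that an arm has global gap $\Delta$ and standard deviations $\sigma_1,\dots,\sigma_M$ at the clients, with average $\bar\sigma$. We show that this arm costs order

$$L\Big(\frac{\bar\sigma^2}{\Delta^2}+\frac1\Delta\Big)+W\ \text{ pulls},\qquad\text{where}\quad W\Delta^2=\frac LM\sum_{m=1}^M\sigma_m^2e^{-W\sigma_m^2/M}.$$

The term $W$ is a missing mass: it accounts for clients whose rewards are noisy but have so far looked constant. Under a mild condition on $\delta$, our upper and lower bounds match up to universal constants for every variance profile, in a local minimax sense. Our algorithm communicates only logarithmically often. As a consequence, the true complexity can exceed its $\delta\to0$ approximation by a factor of order $(M/L)^{1/3}$, even when communication is free. The exponent $1/3$ is sharp.

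## 1 Introduction

We consider the federated best arm identification problem of Reddy, Karthik and Tan (2023). There are $M$ clients, $K$ arms and a central server. An arm may have different reward distributions at different clients. Each client must find its *local* best arm. The server must find the *global* best arm, whose mean averaged over the clients is largest. A pull costs one unit, and a scalar sent to the server costs $C$ units.

For Gaussian rewards, FedElim spends roughly $L/\Delta^2$ pulls on an arm with global gap $\Delta$, and its authors prove a lower bound of similar form. Their upper bound also covers bounded rewards, which two of their three experiments use. Their lower bound does not. As they note in their Remark 6, its alternative instances may leave $[0,1]$, so a different construction is needed. We resolve this case. Repairing the alternative instances gives only part of the answer, and the remaining part can be larger by a power of $M$.

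### 1.1 Motivation

Suppose that a product is rated in $M$ regions. In most regions opinion is unanimous, and in a few there is occasional dissent. To estimate the average rating, one would like to survey mainly the latter regions. However, a region with rare dissent looks unanimous until a dissenter is found. The surveyor must therefore either pay to locate these regions or sample widely and tolerate their noise. We quantify the best compromise.

### 1.2 Related Works

The averaged global mean comes from Shi and Shen (2021). Z. Chen et al. (2022) and Réda, Vakili and Kaufmann (2022) study more general federated identification problems under a common, known noise level. Their algorithms match change-of-measure bounds of the kind in Kaufmann, Cappé and Garivier (2016), up to constants asymptotically or up to logarithms.

For a single bandit with bounded rewards, the rate $\sigma^2/\Delta^2+1/\Delta$ per arm is known (Mnih, Szepesvári and Audibert 2008; Lu, Tao and Zhang 2021). Our local bounds recover it. In a single Gaussian bandit, the asymptotic bound can be loose at finite $\delta$, but only by logarithms (Simchowitz, Jamieson and Recht 2017; Aronow, Kallus and Lopatto 2026). Polynomial losses occur in combinatorial problems with exponentially many answers (L. Chen et al. 2017). Ours arises from a comparison of two arms.

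Estimating a global mean is a stratified sampling problem, for which Neyman (1934) found the best allocation under known variances. Two works on unknown variances are closest to ours.

- Carpentier and Munos (2012) show that, with $N$ samples, the minimax *additive* excess of the allocation variance over Neyman's is $M^{1/3}N^{-4/3}$, up to logarithms. Their lower bound also uses rare Bernoulli rewards. It concerns a lower-order term and gives no growing ratio.
- Heinrich (2024) obtains minimax rates for mean computation over mixed-norm balls. Our two-stage allocation is essentially his. His upper bound, with exponents near $(2,4)$, has the same shape as the envelope in Lemma 1(b) below.

Neither work characterises individual variance profiles or the dependence on $\delta$. We also borrow the paired-difference variance estimate of Dagum et al. (2000). The notion of missing mass is due to Good (1953).

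### 1.3 Contributions

- We give an algorithm, FedNeyman, that attains the bound in the abstract, with the usual logarithmic additions to $L$. It needs no knowledge of the variances, the gaps or $C$ (Theorem 1).
- We construct the bounded alternative instances that Reddy, Karthik and Tan ask for. The resulting bound has the correct order as $\delta\to0$ (Theorem 2).
- Our main result shows that the missing-mass term is necessary for every variance profile (Theorem 3 and Corollary 1).
- We deduce that the worst-case loss relative to the asymptotic complexity has order $1+(M/L)^{1/3}$ (Corollary 2).

## 2 Notations and Problem Setup

Throughout, $K,M\ge2$, $L=\ln(1/\delta)$, and $c,c_1,c_2,\dots$ are positive universal constants.

### 2.1 Local and Global Best Arms

Arm $k$ of client $m$ yields i.i.d. rewards from an unknown distribution $\nu_{k,m}$ on $[0,1]$, with mean $\mu_{k,m}$ and standard deviation $\sigma_{k,m}$. Its global mean is $\mu_k=\frac1M\sum_m\mu_{k,m}$. A *problem instance* is an array $\nu=(\nu_{k,m})$ whose local and global best arms are unique. The gaps are

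$$\Delta_k=\Big|\mu_k-\max_{j\ne k}\mu_j\Big|,\qquad \Delta_{k,m}=\Big|\mu_{k,m}-\max_{j\ne k}\mu_{j,m}\Big|.$$

### 2.2 Communication Model

Each uplink scalar costs $C\ge0$, and the downlink is free. Since the cost counts pulls rather than time, we allow a client to idle, as in Réda, Vakili and Kaufmann (2022). Our lower bounds hold even for centralised randomised algorithms, which choose each pair $(k,m)$ after seeing all past rewards.

### 2.3 Complexity Measures

A *profile* is a vector $\boldsymbol\sigma\in[0,\frac12]^J$. We use $J=M$ for global comparisons and $J=1$ for local ones. For $\Delta\in(0,1]$ and $\ell>0$, put

$$\bar\sigma=\frac1J\sum_m\sigma_m,\qquad G(\boldsymbol\sigma,\Delta)=\frac{\bar\sigma^2}{\Delta^2}+\frac1\Delta,\qquad H_{\boldsymbol\sigma}(n)=\frac1J\sum_m\sigma_m^2e^{-n\sigma_m^2}.$$

We call $H_{\boldsymbol\sigma}(n)$ the *hidden variance*. For coins with small biases $\sigma_m^2$, the sum in its definition approximates the expected total bias of the coins that show no head in $n$ tosses.

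Let $W(\boldsymbol\sigma,\Delta,\ell)$ be the unique $w\ge0$ satisfying

$$w\Delta^2=\ell\,H_{\boldsymbol\sigma}(w/J),\tag{1}$$

and define

$$\Psi(\boldsymbol\sigma,\Delta,\ell)=\ell\,G(\boldsymbol\sigma,\Delta)+W(\boldsymbol\sigma,\Delta,\ell).$$

For an instance $\nu$, write $\boldsymbol\sigma_k=(\sigma_{k,m})_m$, $G_k=G(\boldsymbol\sigma_k,\Delta_k)$, $G_{k,m}=G(\sigma_{k,m},\Delta_{k,m})$, and

$$\Gamma(\nu)=\sum_kG_k+\sum_{k,m}G_{k,m}.$$

A profile $\boldsymbol\sigma'$ is a *thinning* of $\boldsymbol\sigma$ if, after a permutation of its coordinates, $\sigma_m'\in\{0\}\cup[\sigma_m/16,\sigma_m]$ for every $m$.

**Lemma 1.**

(a) $W$ is nondecreasing in $\ell$, and $W(\boldsymbol\sigma,\Delta,a\ell)\le aW(\boldsymbol\sigma,\Delta,\ell)$ for $a\ge1$.

(b) $W\le(J\ell^2\bar\sigma^2/\Delta^4)^{1/3}\le J^{1/3}\ell^{2/3}G$.

(c) $\Psi\le2\ell/\Delta^2$. If $J=1$, then $\Psi\le2\ell G$.

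(d) If $\boldsymbol\sigma'$ is a thinning of $\boldsymbol\sigma$ and $\Delta'\ge\Delta/2$, then $G(\boldsymbol\sigma',\Delta')\le4G(\boldsymbol\sigma,\Delta)$ and $\Psi(\boldsymbol\sigma',\Delta',\ell)\le256\,\Psi(\boldsymbol\sigma,\Delta,\ell)$.

### 2.4 Objective

An algorithm is *$\delta$-PAC* if, on every instance, it stops and names all $M+1$ best arms correctly with probability at least $1-\delta$. Let $\tau$ be its total number of pulls. We seek the smallest bound on $\tau$ that holds with probability $1-\delta$. Our lower bounds hold with probability $1/2$, so they constrain both such bounds and $\mathbb E\tau$.

## 3 The Federated Neyman Elimination Algorithm (FedNeyman)

### 3.1 Algorithm-Specific Notations

A *pair* consists of two fresh rewards $X,X'$ from one arm at one client. Its *spread* is $D=|X-X'|$, so $\mathbb ED^2$ is twice the variance.

The subroutine $\mathrm{Est}(n,\ell)$ estimates the average mean of one arm over $J$ clients. Put $N=nJ$.

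1. Client $m$ draws $n$ pairs and sends $s_m=(\frac1n\sum D^2)^{1/2}$. The server returns $\bar s=\frac1J\sum_ms_m$.
2. Client $m$ draws $n_m=\max\{n,\lceil ns_m/\bar s\rceil\}$ new pairs, with $n_m=n$ if $\bar s=0$. From these pairs it sends the mean $\hat\mu_m$ of the first coordinates, and $v_m=n_m^{-2}\sum D^2$.
3. The server forms the interval $[\hat\mu-\alpha,\hat\mu+\alpha]$, where
$$\hat\mu=\frac1J\sum_m\hat\mu_m,\qquad \hat V=\frac1{J^2}\sum_mv_m,\qquad \alpha=\sqrt{2\ell\hat V}+\frac{3\ell}N.$$

Since $\sum_mn_m\le2N$, the subroutine uses at most $6N$ pulls. Each client sends three scalars.

### 3.2 Algorithm Description

A *race* with error parameter $\delta'$ keeps a level and an interval for each active arm. When an arm enters level $r$, its interval is recomputed by $\mathrm{Est}(2^r,\ell_r)$, where $\ell_r=\ln(10Kr^2/\delta')$. All arms start active at level $1$. The race then repeats two steps.

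1. Remove every arm whose interval lies strictly below that of another active arm.
2. If one arm remains, output it. Otherwise, raise the level of an active arm with the largest radius $\alpha$.

*At the server:* run one race over all $M$ clients, with $\delta'=\delta/2$.

*At each client:* run a separate race with $J=1$ and $\delta'=\delta/(2M)$. This needs no communication.

**Remark 1.** Using new pairs in Step 2 of Est keeps each $\hat\mu_m$ unbiased. This matters because biases, unlike noise, need not average out across the clients.

## 4 Performance Analysis

We state the results here and prove them in the supplementary material.

### 4.1 Performance of FedNeyman with Uplink Cost

Let

$$L_k=\ln\frac{2K\log_2(4/\Delta_k)}\delta,\qquad L_{k,m}=\ln\frac{2KM\log_2(4/\Delta_{k,m})}\delta,\qquad \Psi_k=\Psi(\boldsymbol\sigma_k,\Delta_k,L_k).$$

**Theorem 1.** *Fix $\delta\in(0,1)$, $C\ge0$ and an instance. With probability at least $1-\delta$, FedNeyman names all the best arms correctly,*

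$$\tau\le c_1U,\qquad\text{where }U=\sum_k\Psi_k+\sum_{k,m}L_{k,m}G_{k,m},$$

*and its communication cost is at most $c_1CM\sum_k\ln(2+\Psi_k/M)$.*

If $C\ln(2+\Psi_k/M)\le2+\Psi_k/M$ for every $k$, the total cost is therefore at most $3c_1U$. This is the analogue of the condition under which FedElim's communication is almost free.

### 4.2 Lower Bounds

The first lower bound applies to each instance whose means stay away from the endpoints.

**Theorem 2.** *Let $\delta\le1/100$, and let all local means of $\nu$ lie in $[\frac14,\frac34]$. Every $\delta$-PAC algorithm satisfies*

$$P_\nu\big(\tau\ge c_2L\,\Gamma(\nu)\big)\ge\tfrac12.$$

By Theorem 1 and Lemma 1(b), $L\,\Gamma(\nu)$ is the correct order for a fixed instance as $\delta\to0$. A bound that is linear in $L$ and valid for all small $\delta$ therefore cannot detect the term $W$. Our main result shows that this term is nevertheless necessary.

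Fix arbitrary profiles $\boldsymbol\sigma_1^\circ,\dots,\boldsymbol\sigma_K^\circ\in[0,\frac12]^M$ and numbers $0<\Delta_1^\circ=\Delta_2^\circ\le\dots\le\Delta_K^\circ\le1/100$. Let $\mathcal C$ be the class of instances in which:

- all local means lie in $[\frac14,\frac34]$, and all local gaps are at least $1/40$;
- for each $k$, $\Delta_k\in[\Delta_k^\circ/2,3\Delta_k^\circ/2]$ and $\boldsymbol\sigma_k$ is a thinning of $\boldsymbol\sigma_k^\circ$.

**Theorem 3.** *Let $\delta\le1/100$. For every $\delta$-PAC algorithm, even one designed for $\mathcal C$, there is an instance $\nu\in\mathcal C$ with*

$$P_\nu\Big(\tau\ge c_3\sum_k\Psi(\boldsymbol\sigma_k^\circ,\Delta_k^\circ,L)\Big)\ge\frac12.$$

The proof hides the noisy clients at random among noiseless ones, and the alternative adds a few more of them. There are two regimes. In the first, the relevant noisy clients are rarely discovered, and we bound the information in the waiting times for discoveries. In the second, most of them may be discovered, and we show that the number still undiscovered remains uncertain.

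**Corollary 1.** *Let $1/\delta\ge\max\{100,KM\log_2(8/\Delta_1^\circ)\}$. The best bound on $\tau$ that a $\delta$-PAC algorithm can guarantee with probability $1-\delta$ throughout $\mathcal C$ is, up to universal constants,*

$$KML+\sum_k\Psi(\boldsymbol\sigma_k^\circ,\Delta_k^\circ,L).$$

*FedNeyman attains this order for all such classes simultaneously.*

**Corollary 2.** *Let $\Delta_{\min}$ be the smallest local or global gap, and let $\tilde L=\ln(2K\log_2(4/\Delta_{\min})/\delta)$.*

*(a) On every instance, FedNeyman satisfies $\tau\le c_4(\tilde L+M^{1/3}\tilde L^{2/3})\,\Gamma(\nu)$ with probability at least $1-\delta$.*

*(b) For every $M\ge2$, $\delta\le1/100$ and $\delta$-PAC algorithm, there is a two-armed instance with $\Delta_{\min}\ge1/(200M)$ on which $\tau\ge c_5(L+M^{1/3}L^{2/3})\,\Gamma(\nu)$ with probability at least $1/2$.*

**Remark 2.** The Gaussian lower bound of Reddy, Karthik and Tan does not hold for all bounded instances. With deterministic rewards and constant local gaps, FedNeyman uses $O(\Delta^{-1}\ln\ln(1/\Delta))$ pulls as the global gap $\Delta$ tends to $0$, with $K,M,\delta$ fixed. The Gaussian bound grows as $\Delta^{-2}$.

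## 5 Two Examples

Take $K=2$, $\Delta=1/(100M)$, $\delta\le 1/100$ and $\ln M\le L\le M$. Let the first profile be zero. Let the second have variance $v$ at a fraction $\rho$ of the clients, and zero elsewhere. Then $\bar\sigma^2=\rho^2v$, and (1) with $\ell=L$ becomes

$$W=\frac{xM}v,\qquad xe^x=\frac{L\rho v^2}{M\Delta^2}.\tag{2}$$

*The largest separation.* Choose $\rho\approx(L/M)^{1/3}$ and $v=\Delta/\rho^2$. The three bounds then have different orders.

| Quantity | Order of the number of pulls |
|---|---|
| Change-of-measure bound $L\,\Gamma(\nu)$ | $ML$ |
| Optimum over $\mathcal C$, attained by FedNeyman | $M^{4/3}L^{2/3}$ |
| Guarantee of FedElim | $M^2L$ |

*More noise can help.* Choose $\rho\approx(L/M)^{1/2}$. For $v=\Delta\rho^{-3/2}$, equation (2) gives $x\asymp1$, and the optimum has order $ML(M/L)^{1/4}$. For the larger variance $v=\Delta\rho^{-2}$, it gives $x=O(\ln(2M/L))$, and the optimum is $O(ML\ln(2M/L))$. Noisier clients are easier to locate, and here this saves a power of $M/L$.

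## 6 Summary and Future Work

With bounded rewards, the cost of finding the global best arm is a Neyman term plus a missing-mass term. It can be attained while communicating only logarithmically often. We have not optimised the constants, which are very loose in Theorem 3. For larger $\delta$ than Corollary 1 allows, our bounds differ by the replacement of $L$ with $L_k$ and $L_{k,m}$. The exact logarithmic terms in that range remain open.

## References

- Aronow, P. M.; Kallus, N.; Lopatto, P. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Boucheron, S.; Lugosi, G.; Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.
- Carpentier, A.; Munos, R. 2012. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.
- Chen, L.; Gupta, A.; Li, J.; Qiao, M.; Wang, R. 2017. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
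- Chen, Z.; Karthik, P. N.; Tan, V. Y. F.; Chee, Y. M. 2022. Federated best arm identification with heterogeneous clients. arXiv:2210.07780.
- Dagum, P.; Karp, R.; Luby, M.; Ross, S. 2000. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*
- Good, I. J. 1953. The population frequencies of species and the estimation of population parameters. *Biometrika*.
- Heinrich, S. 2024. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.
- Kaufmann, E.; Cappé, O.; Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Lu, P.; Tao, C.; Zhang, X. 2021. Variance-dependent best arm identification. *UAI*.
- Mnih, V.; Szepesvári, C.; Audibert, J.-Y. 2008. Empirical Bernstein stopping. *ICML*.
- Neyman, J. 1934. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*
- Réda, C.; Vakili, S.; Kaufmann, E. 2022. Near-optimal collaborative learning in bandits. arXiv:2206.00121.
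- Reddy, K. S.; Karthik, P. N.; Tan, V. Y. F. 2023. Almost cost-free communication in federated best arm identification. *AAAI*; arXiv:2208.09215.
- Shi, C.; Shen, C. 2021. Federated multi-armed bandits. arXiv:2101.12204.
- Simchowitz, M.; Jamieson, K.; Recht, B. 2017. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*.

# Supplementary Material

## A. Proof of Lemma 1

The function $w\mapsto w\Delta^2-\ell H(w/J)$ is strictly increasing. Hence $W\le w$ if and only if $w\Delta^2\ge\ell H(w/J)$.

(a) Monotonicity in $\ell$ follows from this criterion. Also, $aW\Delta^2=a\ell H(W/J)\ge a\ell H(aW/J)$.

(b) Assume $W>0$. Since $\sigma e^{-n\sigma^2}\le n^{-1/2}$, we have $W\Delta^2\le\ell\bar\sigma\sqrt{J/W}$, which gives the first inequality. The second follows from $\bar\sigma^2/\Delta^4\le G^3$.

(c) We have $H\le1/4$ and $G\le5/(4\Delta^2)$. If $J=1$, then $H\le\bar\sigma^2$, so $W\le\ell G$.

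(d) The bound on $G$ is immediate. Moreover, $H_{\boldsymbol\sigma'}(256n)\le H_{\boldsymbol\sigma}(n)$, so the criterion for $(\boldsymbol\sigma',\Delta')$ holds at $w=256\,W(\boldsymbol\sigma,\Delta,\ell)$. ∎

## B. Proof of Theorem 1

We use three standard facts. In the first two, $Z$ is a sum of independent random variables with values in $[0,b]$.

**(F1)** Bernstein's inequality: $|Z-\mathbb EZ|\le\sqrt{2\ell\operatorname{Var}Z}+b\ell$ with probability at least $1-2e^{-\ell}$.

**(F2)** Each of $Z\ge\mathbb EZ/2-b\ell$ and $Z\le2\mathbb EZ+b\ell$ holds with probability at least $1-e^{-\ell}$. This follows from Markov's inequality and the bounds $\mathbb Ee^{-Z/b}\le e^{-\mathbb EZ/(2b)}$ and $\mathbb Ee^{Z/b}\le e^{2\mathbb EZ/b}$.

**(F3)** Let $f$ be a convex function of independent $[0,1]$-valued variables that is $a$-Lipschitz in the Euclidean norm. Then $f\le\mathbb Ef+a\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$ (Boucheron, Lugosi and Massart 2013, Theorem 6.10).

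**Lemma 2.** *With probability at least $1-6e^{-\ell}$, the interval of $\mathrm{Est}(n,\ell)$ contains the average mean $\mu$, and*

$$\alpha^2\le\frac{48\,\ell\,(\bar\sigma^2+H(n/4))}N+\frac{102\,\ell^2}{N^2}.\tag{3}$$

*Proof.* Condition on Step 1. Then $\hat\mu$ is a sum of independent terms in $[0,1/N]$, with mean $\mu$ and variance $V=J^{-2}\sum_m\sigma_m^2/n_m$. Likewise, $\hat V$ is a sum of independent terms in $[0,1/N^2]$, with mean $2V$. By (F1) and (F2), except with probability $4e^{-\ell}$,

$$|\hat\mu-\mu|\le\sqrt{2\ell V}+\frac\ell N,\qquad V\le\hat V+\frac\ell{N^2},\qquad \hat V\le4V+\frac\ell{N^2}.$$

The first two inequalities give $|\hat\mu-\mu|\le\alpha$.

It remains to bound $V$. Put $x_m=n\sigma_m^2$, and call client $m$ *missed* if $s_m^2<\sigma_m^2/2$. These events are independent. Since $ns_m^2$ has mean $2x_m$, (F2) shows that client $m$ is missed with probability at most $e^{-x_m/2}$.

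A client that is not missed has $\sigma_m^2/n_m\le\sqrt2\,\sigma_m\bar s/n$. A missed client has $\sigma_m^2/n_m\le x_m/n^2$. Therefore

$$V\le\frac{\sqrt2\,\bar\sigma\bar s}N+\frac Y{N^2},\qquad Y=\sum_{m\text{ missed}}x_m.$$

Using $e^z-1\le ze^z$, we obtain

$$\mathbb Ee^{Y/4}\le\prod_m\Big(1+e^{-x_m/2}(e^{x_m/4}-1)\Big)\le\exp\Big(\frac14\sum_mx_me^{-x_m/4}\Big).$$

Thus $Y\le NH(n/4)+4\ell$, except with probability $e^{-\ell}$.

Next, $\bar s$ is a convex, $N^{-1/2}$-Lipschitz function of the $N$ spreads, and $\mathbb E\bar s\le\sqrt2\,\bar\sigma$. By (F3), except with probability $e^{-\ell}$,

$$\sqrt2\,\bar\sigma\bar s\le2\bar\sigma^2+2\bar\sigma\sqrt{\ell/N}\le3\bar\sigma^2+\ell/N.$$

Hence $V\le(3\bar\sigma^2+H(n/4))/N+5\ell/N^2$. Combining this with $\hat V\le4V+\ell/N^2$ and $\alpha^2\le4\ell\hat V+18\ell^2/N^2$ proves (3). ∎

*Proof of Theorem 1.* Consider one race, and write $\Delta_k$ and $\boldsymbol\sigma_k$ for its gaps and profiles. Generate the estimates for all arms and levels in advance. The conclusions of Lemma 2 hold for all of them, except with probability $\sum_r6Ke^{-\ell_r}<\delta'$. We work on the event that they hold. The best arm is then never removed.

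Suppose that arm $k$, with radius $\alpha$, has its level raised. Some active suboptimal arm $j$ has $\Delta_j\ge\Delta_k$: take $j=k$, or any other active arm if $k$ is best. Arm $j$ has survived comparison with the best arm, and both have radius at most $\alpha$. Hence $\Delta_k\le\Delta_j\le4\alpha$. An arm whose radius is below $\Delta_k/4$ is therefore never raised again.

Fix $k$. Let $\ell^*=\ln(K\log_2(4/\Delta_k)/\delta')\ge1$, and evaluate $W$ and $\Psi$ at $(\boldsymbol\sigma_k,\Delta_k,\ell^*)$. For a constant $A\ge4$, let $r$ be the least positive integer with $N=2^rJ\ge A\Psi$. By Lemma 1(c), $2^r\le4A\ell^*/\Delta_k^2$. Consequently $\ell_r\le c\,\ell^*\ln A$.

Since $N\ge4W$, we have $H(2^r/4)\le H(W/J)=W\Delta_k^2/\ell^*$. Thus

$$\bar\sigma^2+H(2^r/4)\le\frac{\Psi\Delta_k^2}{\ell^*},\qquad\frac{\ell^*}N\le\frac{\Delta_k}A.$$

By (3), the radius at level $r$ satisfies

$$\frac{\alpha^2}{\Delta_k^2}\le48\,\frac{c\ln A}A+102\Big(\frac{c\ln A}A\Big)^2.$$

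This is below $1/16$ for a sufficiently large universal $A$. So arm $k$ never passes level $r$. It uses at most $12N\le24(J+A\Psi)$ pulls and at most $3Jr=O(J\ln(2+\Psi/J))$ scalars.

The error parameters of the $M+1$ races sum to $\delta$. Add their pull counts, using Lemma 1(c) for the local races. The additive terms of order $KM$ are absorbed because $L_{k,m}G_{k,m}\ge1$. Only the global race communicates. ∎

## C. Proof of Theorem 2

From now on, $\delta\le1/100$. We write $\mathrm{kl}$ for the Kullback–Leibler (KL) divergence between Bernoulli distributions.

**Lemma 3.** *Suppose that an adaptive randomised procedure receives observations under a law $P$ or $P'$. Suppose that, given any history, the KL divergence of the next observation under $P$ from that under $P'$ is at most $\kappa$. Let $E$ be the event that the procedure accepts after at most $L/(61\kappa)$ observations. If $P'(E)\le2\delta$, then $P(E)<1/5$.*

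*Proof.* Otherwise, the chain rule and data processing for the truncated procedure give

$$\frac L{61}\ge\mathrm{kl}(P(E),P'(E))\ge\frac15\ln\frac1{2\delta}-\ln2\ge\frac L{60},$$

where the last step uses $L\ge\ln100$. This is a contradiction. ∎

**Lemma 4.** *If nonnegative variables $Z_i$ and constants $t_i>0$ satisfy $P(Z_i\ge t_i)\ge3/4$, then $P(\sum_iZ_i\ge\frac12\sum_it_i)\ge1/2$.*

*Proof.* Apply Markov's inequality to $\sum_it_i\mathbf 1\{Z_i<t_i\}$. ∎

**Remark 3.** Our alternatives may contain ties. A $\delta$-PAC algorithm still outputs a fixed answer containing a strictly suboptimal arm with probability at most $\delta$. Indeed, arbitrarily small perturbations in total variation remove the ties and keep the answer wrong. The probability of giving that answer within a fixed number of pulls is continuous under such perturbations. We then let the number of pulls tend to infinity.

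*Proof of Theorem 2.* Fix an arm $k$ and a set of clients, either all of them or a single one. Let $\mu,\Delta,\boldsymbol\sigma,G$ refer to the corresponding comparison. If the arm is suboptimal, we raise its average mean by more than $\Delta$. If it is best, the reflection $x\mapsto1-x$ of the same construction lowers its average mean by more than $\Delta$.

*Case $\bar\sigma^2\ge16\Delta$.* At each client with $\sigma_m\ge\bar\sigma/2$, put

$$\frac{d\nu'_{k,m}}{d\nu_{k,m}}(x)=1+\theta_m(x-\mu_{k,m}),\qquad\theta_m=\frac{4\Delta}{\bar\sigma\sigma_m}\le\frac12.$$

The local mean rises by $4\Delta\sigma_m/\bar\sigma$. These clients carry at least half of $\sum_m\sigma_m$, so the average mean rises by at least $2\Delta$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the divergence per pull is at most $\theta_m^2\sigma_m^2=16\Delta^2/\bar\sigma^2\le17/G$.

*Case $\bar\sigma^2<16\Delta$.* At each client, keep the reward with probability $1/(1+8\Delta)$, and otherwise replace it by $1$. Since $\mu+\Delta\le3/4$, the new average mean $\mu'$ satisfies

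$$1-\mu'=\frac{1-\mu}{1+8\Delta}<1-\mu-\Delta.$$

The divergence per pull is at most $\ln(1+8\Delta)\le8\Delta\le136/G$.

In both cases, the answer that is correct for $\nu$ becomes wrong. Apply Lemma 3, where accepting means giving that answer. The observations are the pulls of arm $k$ at the chosen clients, and all other pulls count as internal randomness.

Let $N_{k,m}$ be the number of pulls of arm $k$ at client $m$, and let $N_k=\sum_mN_{k,m}$. Since $61\cdot136<10^4$ and $1/5+\delta<1/4$, we obtain

$$P_\nu(N_k\ge10^{-4}LG_k)\ge\tfrac34,\qquad P_\nu(N_{k,m}\ge10^{-4}LG_{k,m})\ge\tfrac34.\tag{4}$$

Lemma 4 and the identity $2\tau=\sum_kN_k+\sum_{k,m}N_{k,m}$ complete the proof. ∎

## D. Proof of Theorem 3

We first solve a problem about coins. A *test* is given a number $a\in[0,\frac14]$. It adaptively tosses $M$ coins with unknown biases $q\in[0,\frac14]^M$, and it may accept. Write $\bar q$ for the average bias. The test is *sound* if it accepts with probability at most $\delta$ whenever $\bar q\ge a+16\Delta$.

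Given a profile $\boldsymbol\sigma$, let $p_m$ be $\sigma_m^2$ rounded down to an integer power of $2$, with $p_m=0$ if $\sigma_m=0$. Call $(q,a)$ *admissible* if $|\bar q-a|\le2\Delta$ and each positive value occurs in $q$ at most as often as in $p$. Set $B=10^{12}$.

**Lemma 5.** *Suppose that $W=W(\boldsymbol\sigma,\Delta,L)\ge B^2L/\Delta$. There is a finitely supported distribution on admissible pairs $(q,a)$ under which every sound test accepts within $W/B^2$ tosses with probability at most $0.24$.*

*Proof.* Put

$$\ell=L/B,\qquad w=W(\boldsymbol\sigma,\Delta,\ell),\qquad n=w/M,\qquad d=w\Delta.$$

By Lemma 1(a), $w\ge W/B$. It therefore suffices to consider $w/B$ tosses. Let $x_m=n\sigma_m^2$ and $\Lambda=\sum_mx_me^{-x_m}=wH(n)$. Equation (1) and the hypothesis give

$$d^2=\ell\Lambda,\qquad d\ge BL,\qquad\Lambda\ge B^2d.\tag{5}$$

Let $y_m=np_m\in[x_m/2,x_m]$. Then $\sum_my_me^{-y_m}\ge\Lambda/2$, so at least one of the following two cases holds.

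**Case 1: $\sum_{m:\,y_m\le1}y_m\ge\Lambda/4$.**

*The prior.* List the distinct positive values among the $y_m\le1$ in decreasing order. The $i$th is at most $2^{1-i}$. Let $g_i$ be its multiplicity, and discard this value if $g_i<i$. The discarded entries sum to at most $\sum_ii2^{1-i}=4$. Let $I$ be the set of remaining indices, and let $\Lambda_1=\sum_{m\in I}y_m$. For $m\in I$ we have $x_m\le2$, so $y_m\le e^2x_me^{-x_m}$. Hence

$$\Lambda/8\le\Lambda_1\le8\Lambda.$$

Let $R$ be a uniformly chosen entry of the vector $(p_m\mathbf 1\{m\in I\})_{m\le M}$, so that $\mathbb ER=\Lambda_1/w$. Under the prior $\Pi_\theta$, each coin is independently *live* with probability $\theta$. The bias of a live coin is an independent copy of $R$, and all other biases are $0$. Take

$$\theta=\frac1{100B},\qquad a=\frac{\theta\Lambda_1}w.$$

Note that $\ell/\theta=100L$.

*Admissibility.* The $i$th value, if retained, occurs in $nq$ more than $g_i$ times with probability at most

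$$\frac{(\theta g_i)^{g_i+1}}{(g_i+1)!}\le(e\theta)^{i+1}.$$

These probabilities sum to less than $0.01$. The variable $Z=w\bar q=\sum_mnq_m$ is a sum of independent terms in $[0,1]$, with mean $\theta\Lambda_1=wa$. By Chebyshev's inequality,

$$P(|\bar q-a|>2\Delta)\le\frac{\theta\Lambda_1}{4d^2}\le\frac{2\theta}\ell<0.01.$$

Thus $(q,a)$ is admissible with probability at least $0.98$.

*The alternative.* Keep $a$ fixed and use $\Pi_{\theta'}$, where

$$\theta'=(1+\eta)\theta,\qquad\eta=\frac{32d}{\theta\Lambda_1}.$$

By (5), $\eta\le25600/B\le1$. Now $\mathbb EZ=wa+32d\le16\theta\Lambda$. The Chernoff bound $P(Z\le\mathbb EZ-t)\le e^{-t^2/(2\mathbb EZ)}$ gives

$$P(\bar q<a+16\Delta)\le\exp\Big(-\frac{256d^2}{32\theta\Lambda}\Big)=e^{-800L}\le\delta.$$

A sound test therefore accepts with probability at most $2\delta$ under $\Pi_{\theta'}$.

*The information in one toss.* Under either prior, the coins remain independent given the history. A coin that has shown a head is live, so its next toss has the same conditional law under both priors. For a coin that has shown $t$ tails and no head, the conditional probability of a head is

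$$f(\theta)=\frac{\theta\phi}{1-\theta\psi},\qquad\phi=\mathbb E[R(1-R)^t]\le\frac{\Lambda_1}w,\qquad\psi=1-\mathbb E(1-R)^t\in[0,1].$$

We have $\theta\phi\le f(\theta')\le1/2$, and

$$0\le f(\theta')-f(\theta)=\frac{\eta\theta\phi}{(1-\theta\psi)(1-\theta'\psi)}\le2\eta\theta\phi.$$

Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the conditional divergence is at most

$$8\eta^2\theta\phi\le\frac{2^{13}d^2}{\theta\Lambda_1w}\le\frac{2^{16}\ell}{\theta w}\le\frac{10^7L}w.$$

By Lemma 3, the test accepts within $w/B$ tosses with probability less than $1/5$ under $\Pi_\theta$. Conditioning the prior on admissibility raises this to at most $0.2/0.98<0.24$.

**Case 2: $\sum_{m:\,y_m>1}y_me^{-y_m}\ge\Lambda/4$.**

*The prior.* For the distinct values $y>1$ among the $y_m$, the intervals $(y/2,y]$ are disjoint. Hence

$$\sum_yye^{-y/2}\le2\int_0^\infty e^{-t/2}\,dt=4.$$

Some value $p_*$ of $p$ therefore has a multiplicity $g$ with

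$$y=np_*>1,\qquad ge^{-y/2}\ge\Lambda/16.$$

Let each coin independently be live with probability $\beta=g/(400M)$. Live coins have bias $p_*$, and the others have bias $0$. Let $S$ be the number of live coins, and set $a=Sp_*/M=\bar q$. By Markov's inequality, $S\le g/4$ with probability at least $0.99$. On this event $(q,a)$ is admissible. We condition on it only at the end.

*A stronger experiment.* Since $p_*\le1/4$, we have $n>4$, and so $n'=\lfloor n/4\rfloor\ge n/8$. Reveal the first $n'$ tosses of every coin. Then let the test adaptively *open* $\lfloor M/4\rfloor$ of the coins that showed no head, or all of them if there are fewer. Opening a coin reveals whether it is live.

A test that makes at most $w/B\le n'M/4$ tosses takes fewer than $M/4$ coins beyond their first $n'$ tosses. It can therefore be simulated in this experiment. Any unused openings are made arbitrarily at the end.

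Let $u$ be the number of coins that showed no head and were not opened, and let $h$ be the number of live coins among them. The number $F=S-h$ of discovered live coins is observed.

For an integer $0\le s\le M$, let $P_s$ be the law of this experiment when the test receives the fixed input $sp_*/M$, whatever the value of $S$. Let $E_s$ be the event that it accepts within $w/B$ tosses. Under $P_s$, given everything observed, $h$ is binomial with parameters $u$ and

$$\beta'=\frac{\beta(1-p_*)^{n'}}{1-\beta+\beta(1-p_*)^{n'}}\in[\beta e^{-y/2},\beta].$$

Here we used $(1-p_*)^{n'}\ge e^{-2p_*n'}\ge e^{-y/2}$. Let $b(\cdot)$ be this binomial mass function, let $\lambda=u\beta'$, and define

$$\mathcal Y=\{u\ge M/2,\ h\le\lambda+10\sqrt\lambda\}.$$

*The event $\mathcal Y$ is likely.* If $S\le g/4$, then $u\ge M/2$. Together with Chebyshev's inequality, this gives $P_s(\mathcal Y^c)\le0.02$.

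Moreover, the law of $(S,u,h)$ under $P_s$ does not depend on $s$. Indeed, given $S$ and the revealed tosses, the undiscovered live coins form a uniformly random subset of the coins without a head. The number found by opening is then hypergeometric, whichever coins are chosen. Consequently,

$$\sum_sP_s(S=s,\mathcal Y^c)=P_0(\mathcal Y^c)\le0.02.\tag{6}$$

*Adding undiscovered coins.* Let $j=\lceil16M\Delta/p_*\rceil=\lceil16d/y\rceil\le17d$. On $\mathcal Y$, we have $\lambda\ge ge^{-y/2}/800\ge\Lambda/12800$. By (5),

$$\frac{j^2}\lambda\le4\cdot10^{-6}L,\qquad\gamma:=\frac{10\sqrt\lambda+j}\lambda\le\frac12.$$

For $1\le i\le(1+\gamma)\lambda$, using $\beta'\le1/2$,

$$\frac{b(i)}{b(i-1)}=\frac{(u-i+1)\beta'}{i(1-\beta')}\ge\frac{1-\gamma}{1+\gamma}\ge e^{-3\gamma}.$$

Also, $3\gamma j=30j/\sqrt\lambda+3j^2/\lambda\le L/10$. It follows that, when $u\ge M/2$,

$$b(i)\le e^{L/10}\,b(i+j)\qquad\text{for all }0\le i\le\lambda+10\sqrt\lambda.$$

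Apply this with $i=s-F$, and integrate over the observations that lead to $E_s$. We obtain

$$P_s(E_s,\ S=s,\ \mathcal Y)\le e^{L/10}P_s(E_s,\ S=s+j)\le e^{L/10}\,\delta\,P(S=s+j).$$

The last step uses soundness, because $S=s+j$ implies $\bar q\ge sp_*/M+16\Delta$.

When the test receives the true input $a=Sp_*/M$, it accepts within $w/B$ tosses with probability $\sum_sP_s(E_s,S=s)$. By (6) and the last display, this is at most $\delta^{0.9}+0.02<0.04$. Conditioning on $S\le g/4$ leaves it below $0.24$. ∎

*Proof of Theorem 3.* We embed one coin problem in each arm. Let

$$b_m=\frac15\ \text{ for }m\le\lfloor M/2\rfloor,\qquad b_m=-\frac{\lfloor M/2\rfloor}{5\lceil M/2\rceil}\ \text{ otherwise}.$$

Then $\sum_mb_m=0$ and $1/10\le|b_m|\le1/5$. Given pairs $(q_k,a_k)\in[0,\frac14]^M\times[0,\frac14]$, let $\xi$ denote a fresh Bernoulli variable with mean $q_{k,m}$. Define the reward of arm $k$ at client $m$ as

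$$\begin{cases}\frac12+b_m-(\xi-a_1)/8,&k=1,\\[2pt]\frac12-\Delta_2^\circ-b_m+(\xi-a_2)/8,&k=2,\\[2pt]\frac12-\Delta_k^\circ+(\xi-a_k)/8,&k\ge3.\end{cases}$$

All rewards lie in $[0,1]$, and all means lie in $[\frac14,\frac34]$. Every local gap is at least $\frac1{10}-\frac1{16}-\frac1{100}>\frac1{40}$.

Suppose that each $(q_k,a_k)$ is admissible for $(\boldsymbol\sigma_k^\circ,\Delta_k^\circ)$. The coin term then moves $\mu_k$ by at most $\Delta_k^\circ/4$. So arm $1$ is globally best, and $\Delta_k\in[\Delta_k^\circ/2,3\Delta_k^\circ/2]$. If $p$ is the rounded value of $\sigma^2$, then $\sqrt{p(1-p)}/8\in[\sigma/16,\sigma]$. Hence the instance belongs to $\mathcal C$.

Write $G_k^\circ,W_k^\circ,\Psi_k^\circ$ for the complexity measures of $(\boldsymbol\sigma_k^\circ,\Delta_k^\circ)$ at $\ell=L$. Choose the pairs independently across arms, as follows.

*Arms with $W_k^\circ<B^2LG_k^\circ$.* Let $q_k$ be the full rounded vector $p$, and let $a_k=\bar q_k$. Then $G_k\ge G_k^\circ/576$ and $\Psi_k^\circ\le(1+B^2)LG_k^\circ$. By (4), $P(N_k\ge c\Psi_k^\circ)\ge3/4$.

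*Arms with $W_k^\circ\ge B^2LG_k^\circ$.* Draw $(q_k,a_k)$ from the distribution in Lemma 5, which applies because $G_k^\circ\ge1/\Delta_k^\circ$. Fix the pairs of the other arms. The algorithm then defines a test for the coins of arm $k$: simulate it, and accept if it names arm $1$ as globally best.

This test is sound. If $\bar q_k\ge a_k+16\Delta_k^\circ$, then $\mu_k>\mu_1$ when $k\ge2$, and $\mu_1<\mu_2$ when $k=1$. On admissible pairs, it accepts with probability at least $1-\delta$. Therefore

$$P(N_k\le W_k^\circ/B^2)\le0.24+\delta\le\tfrac14.$$

Since $W_k^\circ\ge\Psi_k^\circ/2$, we again have $P(N_k\ge c\Psi_k^\circ)\ge3/4$.

By Lemma 4, $\tau\ge\frac c2\sum_k\Psi_k^\circ$ with probability at least $1/2$ under this random instance. The same therefore holds for some instance in its finite support. ∎

## E. Proofs of the Corollaries

*Proof of Corollary 1.* On $\mathcal C$, the condition on $\delta$ gives $L_k,L_{k,m}\le3L$. Also, $1\le G_{k,m}\le440$. Theorem 1 and Lemma 1(a),(d) give the upper bound. Theorem 2 gives a lower bound of order $KML$, and Theorem 3 gives one of order $\sum_k\Psi_k^\circ$. The larger of two numbers is at least half their sum. ∎

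*Proof of Corollary 2.* For (a), apply Lemma 1(b) in Theorem 1, using $L_k\le\tilde L$ and $L_{k,m}\le\tilde L+\ln M\le\tilde L+3M^{1/3}$.

For (b), take $K=2$ and $\Delta_1^\circ=\Delta_2^\circ=\Delta=1/(100M)$. If $L\ge M$, then $M^{1/3}L^{2/3}\le L$, and Theorem 2 applied to any instance of $\mathcal C$ suffices.

If $L<M$, use the profiles of Section 5 with

$$\rho=\frac{\lceil M^{2/3}L^{1/3}\rceil}M,\qquad v=\frac\Delta{\rho^2}\le\frac1{100}.$$

In (2), $xe^x=L/(M\rho^3)\in[\frac18,1]$, so $x\ge1/(8e)$. Hence

$$W=100\,xM^2\rho^2\ge4M^{4/3}L^{2/3}.$$

Since $\bar\sigma^2=\Delta$, Lemma 1(d) and the bound $G_{k,m}\le440$ show that $\Gamma(\nu)=O(M)$ throughout $\mathcal C$. Theorem 3 now gives the claim, because $L\le M^{1/3}L^{2/3}$. ∎
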